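\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\Pe}{P_\epsilon}
\newcommand{\Iz}{\mathcal I_0}
\newcommand{\bP}{\overline\Psi}

\title{Blowup cascades and the sharp refractory regularity\\ for buffered selection in a mean-field neural network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Delayed Poissonian mean-field models describe large integrate-and-fire networks in which a finite fraction of the neurons may spike at once. For smooth refractory densities, Papadopoulos and Taillefumier proved that there is a unique physical solution through these blowups, and that it is the limit of buffered solutions as the buffer parameter $\delta$ vanishes. We determine how far the smoothness can be lowered. We consider nonexplosive initial conditions and atomless refractory laws with finite variance and support bounded away from zero. In an explicit weak-coupling regime, both conclusions hold for every such law. For all other parameters, they hold for every law whose distribution function has modulus of continuity $O(\omega)$ if and only if $\liminf_{u\downarrow0}\omega(u)\log^m(1/u)=0$ for all $m$. The same criterion decides whether blowups can accumulate in finite time. The counterexamples have a refractory density that is smooth except at one point. They admit a continuum of physical solutions, each containing an infinite cascade of blowups. Their buffered solutions do not converge, because the buffer sets the phase of the cascade to $\log_8\log\log(1/\delta)$ modulo one.
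\end{abstract}

\section{Introduction}

\subsection{Background}

This work concerns the continuation of mean-field neural dynamics past a synchronous event. In an integrate-and-fire network, each neuron diffuses until it reaches a threshold, where it spikes, perturbs the other neurons, and is later reset. In the mean-field description of an excitatory network, the firing rate can diverge in finite time \cite{CCP}, and a positive fraction of the neurons can then spike together \cite{DIRT}.

The delayed Poissonian mean-field (dPMF) model \cite{TW,PT} lets the firing rate $f$ act on both the drift and the noise. With threshold $0$ and reset value $\Lambda$, the density of active neurons obeys
\begin{equation}\label{eq:pde}
\partial_tp=(\nu_1+\lambda_1f)\,\partial_xp+\tfrac12(\nu_2+\lambda_2f)\,\partial_x^2p+(f*p_\epsilon)\,\delta_\Lambda,\qquad p(t,0)=0 .
\end{equation}
Here $f$ is the flux through zero, and $p_\epsilon$ is the law of the refractory period, carried by $[\epsilon,\infty)$. The change of time $\sigma=\nu_2t+\lambda_2\int_0^tf$ stretches each synchronous event into an interval, on which the inverse time change $t=\Psi(\sigma)$ is constant. Different rules for ending this interval were proposed in \cite{TW} and \cite{DZ}.

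Papadopoulos and Taillefumier \cite{PT} decide between these rules with a buffer. Spikes are delivered at a rate of at most $1/\delta$, and the excess is stored for later delivery. They prove that a running-supremum equation for $\Psi$ has a unique solution, called physical \cite[Theorem 1.3]{PT}, and that the buffered solutions converge to it as $\delta\downarrow0$ \cite[Theorem 1.6]{PT}. Both theorems assume that $p_\epsilon$ is a smooth density.

\subsection{Motivation}

Smoothness enters \cite{PT} through a contraction argument, which needs the cumulative reset to be a Lipschitz function of $\Psi$. The refractory law therefore plays the part of the vector field in a differential equation. Two questions follow. How rough can this law be before uniqueness is lost? If uniqueness is lost, does the buffer still select a solution?

To our knowledge, neither question has been answered. For a fixed refractory period, Taillefumier and Whitman \cite{TW} resolve one nondegenerate blowup. Sadun and Taillefumier \cite{ST} identify the accumulation of blowups as an obstacle to global solutions, and exclude it for large coupling and suitable initial data. In the related supercooled Stefan problem, which has no reset, the analysis of \cite{DNS} was extended by Munoz \cite{Mu}. He shows that jumps cannot accumulate at a positive time and that short-time uniqueness implies global uniqueness. We find that both properties can fail for dPMF dynamics, and we identify the regularity at which this happens.

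\subsection{Results}

Fix $\nu_1,\nu_2,\lambda_1,\lambda_2,\Lambda,\epsilon>0$, and set $\mu=\lambda_1/\lambda_2$ and $\beta=\nu_1-\mu\nu_2$. We write $|p_0|$ for the mass of a measure $p_0$. The notation $A\asymp B$ means that $A/B$ lies between two positive constants.

\begin{definition}\label{def:data}
A \emph{refractory law} is a continuous distribution function $\Pe$ with $\Pe(\epsilon)=0$ and finite second moment. Its modulus of continuity is $\omega_P(u)=\sup_t\,(\Pe(t+u)-\Pe(t))$.

A \emph{nonexplosive initial condition} is a pair of nonnegative measures $p_0$ on $(0,\infty)$ and $f_0$ on $(-\infty,0)$ such that $f_0([-T,0))=O(T)$ as $T\to\infty$, the measure $p_0$ has a density near zero, and
\[
\limsup_{x\downarrow0}\frac{p_0(x)}x<\frac2{\lambda_2},\qquad |p_0|+\int\big(1-\Pe(-s)\big)f_0(\mathrm ds)=1 .
\]
\end{definition}

These are the initial conditions of \cite[Definition 1.2]{PT}, with the bound on the boundary slope written in terms of the density, as in \cite{TW,ST}.

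Let $\Iz$ be the set of Lipschitz functions $\Psi$ on $[0,\infty)$ with $\Psi(0)=0$ and $0\le\Psi'\le1/\nu_2$. Given $\Psi\in\Iz$, the time-changed density $q$, the flux $g$, and the cumulative reset $r$ are determined by
\begin{gather}
\partial_\sigma q=(\mu+\beta\Psi')\,\partial_xq+\tfrac12\partial_x^2q+r'\,\delta_\Lambda,\qquad q(\sigma,0)=0,\qquad q(0,\cdot)=p_0,\label{eq:q}\\
g(\sigma)=\tfrac12\partial_xq(\sigma,0),\qquad G(\sigma)=\int_0^\sigma g(\tau)\dd\tau,\label{eq:g}\\
r(\sigma)=\int\big[\Pe(\Psi(\sigma)-s)-\Pe(-s)\big]f_0(\mathrm ds)+\int_0^\sigma\Pe\big(\Psi(\sigma)-\Psi(\tau)\big)\dd G(\tau).\label{eq:r}
\end{gather}
After an integration by parts, $r$ is the function $G_\epsilon-G_\epsilon(0)$ of \cite{PT}.

\begin{definition}\label{def:sol}
For $\delta\ge0$, let $\delta_2=\delta/(\lambda_2+\nu_2\delta)$ and consider the equation
\begin{equation}\label{eq:fp}
\Psi(\sigma)=\sup_{0\le\tau\le\sigma}\big(Z(\tau)+\delta_2(\sigma-\tau)\big),\qquad Z(\sigma)=\frac{\sigma-\lambda_2G(\sigma)}{\nu_2}.
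\end{equation}
A solution $\Psi\in\Iz$ is called \emph{physical} if $\delta=0$, and \emph{$\delta$-buffered} if $\delta>0$. A \emph{full blowup} of a physical solution is a maximal interval $[S,U]$, $S<U$, on which $\Psi$ is constant. It occurs at time $\Psi(S)$ and has size $(U-S)/\lambda_2$.
\end{definition}

These are the physical and buffered fixed-point equations of \cite[Sections 3.3 and 5.1]{PT}. For every refractory law and every $\delta>0$, there is exactly one buffered solution $\Psi_\delta$. Its limit points as $\delta\downarrow0$ exist and are physical solutions (Proposition~\ref{prop:exist}). Convergence of time changes always means locally uniform convergence.

Our results involve the stationary profile with drift $\mu$ and flux $1/\lambda_2$, and its mass below the reset value:
\begin{equation}\label{eq:qc}
q_c(x)=\frac{1-e^{-2\mu x}}{\lambda_1},\qquad m_c=\int_0^\Lambda q_c(x)\dd x=\frac1{\lambda_1}\Big(\Lambda-\frac{1-e^{-2\mu\Lambda}}{2\mu}\Big).
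\end{equation}
We call $m_c\ge1$ the weak-coupling regime. Note that $m_c<1$ whenever $\lambda_1\ge\Lambda$. The central result is the following family of examples.

\begin{theorem}\label{th:ex}
Assume $m_c<1$, and let $n\ge3$ be odd. There are a refractory law, a nonexplosive initial condition, and a time $t_0>0$ with the following properties.
\begin{enumerate}
\item[(i)] The law has a density supported in $[\epsilon,3\epsilon]$, which is $C^\infty$ except at $2\epsilon+t_0$. As $u\downarrow0$,
\[
p_\epsilon(2\epsilon+t_0\pm u)\asymp\frac1{u\log^{1+n/2}(1/u)},\qquad\omega_P(u)\asymp\frac1{\log^{n/2}(1/u)}.
\]
\item[(ii)] Let $\theta\in[0,1)$, and let $\delta_i\downarrow0$ satisfy $\log_8\log\log(1/\delta_i)\to\theta$ modulo $1$. Every limit point of $(\Psi_{\delta_i})$ is a physical solution with full blowups at times $T_j\downarrow t_0$, indexed by the large integers $j$, whose sizes $J_j$ satisfy
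\[
\log(1/J_j)\sim2\cdot8^{\theta+j}\qquad(j\to\infty).
\]
\item[(iii)] Limit points associated with different values of $\theta$ are different.
\end{enumerate}
In particular, there is a continuum of physical solutions, and $\Psi_\delta$ has no limit as $\delta\downarrow0$.
\end{theorem}

The second result shows that neither the condition $m_c<1$ nor the logarithmic moduli can be improved.

\begin{theorem}\label{th:uni}
Let $\Pe$ be a refractory law. Assume that $m_c\ge1$, or that $\omega=\omega_P$ satisfies
\begin{equation}\label{eq:crit}
\liminf_{u\downarrow0}\ \omega(u)\log^m(1/u)=0\qquad\text{for every }m>0 .
\end{equation}
Then every nonexplosive initial condition has a unique physical solution $\Psi$, and $\Psi_\delta\to\Psi$ as $\delta\downarrow0$. Moreover, $\Psi$ has finitely many full blowups in each bounded time interval.
\end{theorem}

\begin{corollary}\label{cor:sharp}
Assume $m_c<1$. Let $\omega$ be positive and nondecreasing on $(0,1)$, with $\omega(0^+)=0$. Each of the following statements holds for all refractory laws with $\omega_P=O(\omega)$ at zero and all nonexplosive initial conditions if and only if $\omega$ satisfies \eqref{eq:crit}:
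\begin{enumerate}
\item[(a)] the physical solution is unique;
\item[(b)] the buffered solutions converge as $\delta\downarrow0$;
\item[(c)] no physical solution has full blowups accumulating in finite time.
\end{enumerate}
\end{corollary}

Sufficiency is Theorem~\ref{th:uni}. If \eqref{eq:crit} fails, then $\omega(u)\ge c\log^{-m}(1/u)$ for some $m$ and all small $u$, and Theorem~\ref{th:ex} with $n\ge2m$ contradicts (a), (b), and (c).

Thus the two theorems of \cite{PT} hold far beyond the Lipschitz and Osgood conditions. Criterion \eqref{eq:crit} covers every H\"older distribution function, such as shifted gamma laws of any shape, densities in $L^p$ with $p>1$, and the shifted Cantor law. The corollary concerns classes of laws: we do not claim that each law violating \eqref{eq:crit} leads to nonuniqueness. Theorem~\ref{th:uni} does not cover laws with atoms or explosive initial conditions.

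\subsection{Methodology and innovation}

A reset neuron reaches the threshold within time $s$ with probability about $e^{-\Lambda^2/2s}$. Because this feedback is so weak, two solutions can separate only where $g$ touches $1/\lambda_2$ to infinite order. We show that such a contact is exponentially flat, and that it forces $q=q_c$ on all of $(0,\Lambda)$. Since $q_c$ is not integrable, analyticity must fail at $\Lambda$. This requires a mass of order at least $s^n$, for some $n$, to be reset during the preceding $s$ units of $\sigma$. The original clock advances by only $O(e^{-c/s})$ in that period, which explains the logarithmic threshold.

For the examples, we steer the system to such a contact. Afterwards, too large a reset triggers a blowup, which halts the resets until the surplus has turned into a deficit. The flux at time $\sigma$ after the contact responds to the resets at times of order $\sigma^2$. As a result, one cycle leads from the scale $\sigma$ to the scale $\sigma^{1/8}$. This is a translation in the variable $\log\log(1/\sigma)$, so the phase imposed by the buffer is never forgotten.

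Several ingredients have precedents. The passage from infinite-order to exponential vanishing is a form of space-like unique continuation \cite{EF}. We prove it directly for our nonlocal equation, by subtracting Taylor polynomials from a kernel as in \cite{JK}. The steering uses the series solution of the sideways heat equation \cite{Hill}, in the manner of flatness-based control \cite{LMR}. The selection of a phase along subsequences of a regularization parameter was found for non-Lipschitz ordinary differential equations by Drivas and Mailybaev \cite{DM}. The comparison of first-passage times in Lemma~\ref{lem:stab} is adapted from \cite{PT}.

\subsection{Structure of the manuscript}

Section~\ref{sec:back} treats the fixed-point problem for continuous refractory laws. Section~\ref{sec:uni} proves Theorem~\ref{th:uni}. Section~\ref{sec:data} constructs the data of Theorem~\ref{th:ex}, and Section~\ref{sec:casc} analyzes their buffered solutions. Section~\ref{sec:comp} draws consequences for smooth laws and for a fixed refractory period. Section~\ref{sec:proofs} contains the proofs of the auxiliary results.

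\section{Background on time-changed dynamics with rough delays}\label{sec:back}

In this section, we collect the facts that need no regularity beyond the continuity of $\Pe$. Section~\ref{sec:lin} gives estimates for the linear problem, and Section~\ref{sec:buf} applies them to \eqref{eq:fp}. Throughout, $c$ and $C$ are positive constants that may change from line to line.

\subsection{First-passage estimates}\label{sec:lin}

An \emph{input} is a pair $(\Psi,r)$, where $\Psi\in\Iz$ and $r$ is continuous and nondecreasing with $r(0)=0$. It need not satisfy \eqref{eq:r}. Let $M(\sigma)=\mu\sigma+\beta\Psi(\sigma)$, so that $M'$ lies between $\mu$ and $\nu_1/\nu_2$. Consider a Wiener process with drift $-M'$, started from $x$ at time $\tau$ and killed at zero. Let $\kappa(\sigma,y;\tau,x)$ be its density at time $\sigma$, and let $H(\sigma,\tau,x)$ be the probability that it has been killed by then. The solution of \eqref{eq:q}--\eqref{eq:g} is
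\begin{equation}\label{eq:duh}
\begin{aligned}
q(\sigma,y)&=\int\kappa(\sigma,y;0,x)\,p_0(\mathrm dx)+\int_0^\sigma\kappa(\sigma,y;\tau,\Lambda)\dd r(\tau),\\
G[\Psi,r](\sigma)&=\int H(\sigma,0,x)\,p_0(\mathrm dx)+\int_0^\sigma H(\sigma,\tau,\Lambda)\dd r(\tau).
\end{aligned}
\end{equation}
If $\Psi$ is constant on $[\tau,\sigma]$, then $H(\sigma,\tau,x)=H_x(\sigma-\tau)$, where $H_x(0)=0$ and
\[
H_x'(u)=h_x(u)=e^{\mu x-\mu^2u/2}\,\frac xu\,K(x,u),\qquad K(x,u)=\frac{e^{-x^2/2u}}{\sqrt{2\pi u}} .
\]

For $u=\sigma-\tau$ in a bounded interval, and uniformly in $\Psi\in\Iz$, we have the standard bounds
\begin{equation}\label{eq:gauss}
|\partial_y\kappa|\le\frac Cu\,e^{-c(x-y)^2/u},\qquad|\partial_xH|\le\frac C{\sqrt u}\,e^{-cx^2/u},\qquad|\partial_\tau H(\sigma,\tau,\Lambda)|\le Ce^{-c/u},
\end{equation}
and $\partial_y\kappa$ is continuous up to $y=0$ (see Section~\ref{sec:pflin}). Hence $\partial_xq$ is continuous on $(0,\infty)\times[0,\Lambda)$, and $g$ is continuous on $(0,\infty)$. The next two lemmas are also proved in Section~\ref{sec:pflin}.

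\begin{lemma}\label{lem:start}
For a nonexplosive initial condition and any input, $\limsup_{\sigma\downarrow0}g(\sigma)<1/\lambda_2$.
\end{lemma}

\begin{lemma}\label{lem:stab}
Let the inputs $(\Psi_a,r_a)$ and $(\Psi_b,r_b)$ agree on $[0,\sigma_*]$, and let $0<s\le1$. Suppose that $q(\sigma_*,\cdot)$ has mass at most $A$ and density at most $Ax$ on $(0,1/A)$, and that $r_a$ and $r_b$ increase by at most $A$ on $[\sigma_*,\sigma_*+s]$. Set
\[
W(s)=\sup_{[\sigma_*,\sigma_*+s]}|\Psi_a-\Psi_b|,\qquad I(s)=\int_{\sigma_*}^{\sigma_*+s}|r_a-r_b|\dd\tau .
\]
Then, with constants depending only on $A$ and the parameters,
\[
\big|G[\Psi_a,r_a]-G[\Psi_b,r_b]\big|(\sigma_*+s)\le C\sqrt s\,W(s)+Ce^{-c/s}I(s).
\]
\end{lemma}

\subsection{Buffered solutions and their limit points}\label{sec:buf}

Since $\Pe(\epsilon)=0$, the last integral in \eqref{eq:r} only involves $\tau\le\sigma-\nu_2\epsilon$. For given $\Psi\in\Iz$, equations \eqref{eq:r} and \eqref{eq:duh} therefore determine $(G,r)$ in steps of length $\nu_2\epsilon$. The active mass $|p_0|+r-G$ is at most one, by \eqref{eq:r} and the normalization. The next lemma replaces the Lipschitz bound on the reset by a bound on its total variation.

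\begin{lemma}\label{lem:loc}
Let $\Psi_a$ and $\Psi_b$ solve \eqref{eq:fp} on $[0,S]$ for the same $\delta\ge0$, and let them agree on $[0,\sigma_*]$, where $\sigma_*<S$. If $\Psi_a'(\sigma_*+s)\ge cs^j$ for some $j\ge0$ and almost every small $s>0$, then $\Psi_a=\Psi_b$ on a right neighborhood of $\sigma_*$.
\end{lemma}

\begin{proof}
To the right of $\sigma_*$, and up to $\sigma_*+\nu_2\epsilon$, we have $r_a=R\circ\Psi_a$ and $r_b=R\circ\Psi_b$ for one bounded nondecreasing function $R$, determined by the common past. The running supremum is $1$-Lipschitz in the uniform norm. Lemma~\ref{lem:stab} thus gives $W\le C\sqrt s\,W+Ce^{-c/s}I$, and so $W(s)\le Ce^{-c/s}I(s)$ for small $s$. By Fubini's theorem,
\[
I(s)-I(s/2)\le\int\mathrm{Leb}\big\{u\in[s/2,s]:|\Psi_a(\sigma_*+u)-t|\le W(s)\big\}\dd R(t)\le Cs^{-j}W(s).
\]
Summing over the scales $2^{-l}s$ gives $I(s)\le C\,I(s)\sum_{l\ge0}(2^l/s)^je^{-c2^l/s}$. The sum tends to zero with $s$. Hence $I(s)=W(s)=0$ for small $s$.
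\end{proof}

\begin{proposition}\label{prop:exist}
Fix a refractory law and a nonexplosive initial condition. For each $\delta>0$, equation \eqref{eq:fp} has a unique solution $\Psi_\delta$, both on $[0,\infty)$ and on each interval $[0,S]$. Every sequence $\delta_i\downarrow0$ has a subsequence along which $\Psi_{\delta_i}$ converges, and every such limit is a physical solution. Every physical solution tends to infinity.
\end{proposition}

The proof is given in Section~\ref{sec:pfex}.

\section{Uniqueness via unique continuation}\label{sec:uni}

In this section, we study a physical solution near a time $\sigma_*>0$. In Section~\ref{sec:order}, we show that $1-\lambda_2g$ has finite order at $\sigma_*$ or is exponentially flat there. In Section~\ref{sec:rigid}, we show that the flat case requires a rough reset. In Section~\ref{sec:pfuni}, we deduce Theorem~\ref{th:uni}.

\subsection{Order of contact with the blowup level}\label{sec:order}

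Let $t_1=\min(1,\sigma_*/2)$, and set $V(s)=e^{-\mu^2s/2}\big(1-\lambda_2g(\sigma_*-s)\big)$ for $|s|\le t_1$. Treating the drift $\beta\Psi'$ as a source term yields the following equation, derived in Section~\ref{sec:pfvol}.

\begin{lemma}\label{lem:vol}
For $|s|\le t_1/2$, we have
\begin{equation}\label{eq:vol}
V(s)=\alpha(s)+\int_s^{t_1}N(t,s)\dd t ,
\end{equation}
where $|\alpha^{(j)}|\le C^{j+1}j!^2$ for all $j\ge0$, and $|N(t,s)|\le C|V(t)|(t-s)^{-1/2}$. Moreover, for $|s|<t$,
\[
N(t,s)=\sum_{i\ge0}N_i(t)s^i,\qquad|N_i(t)|\le C(i+1)^{1/4}\,|V(t)|\,t^{-i-1/2}.
\]
\end{lemma}

\begin{proposition}\label{prop:dich}
One of the following holds:
\begin{enumerate}
\item[(A)] there are an integer $j\ge0$ and $a\ne0$ such that $1-\lambda_2g(\sigma)\sim a(\sigma-\sigma_*)^j$ as $\sigma\to\sigma_*$ from both sides;
\item[(B)] $|1-\lambda_2g(\sigma_*-s)|\le Ce^{-c/s}$ for $0<s<\sigma_*$.
\end{enumerate}
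\end{proposition}

\begin{proof}
$(i)$ \emph{Finite or infinite order.} Suppose that $V(s)=O(|s|^\gamma)$ at zero for some $\gamma\in\{0,\frac13,\frac23,1,\dots\}$. This is true for $\gamma=0$. Let $j$ be the integer with $j-1<\gamma+\frac12<j$. For $i<j$, the numbers
\[
v_i=\frac{\alpha^{(i)}(0)}{i!}+\int_0^{t_1}N_i(t)\dd t
\]
are well defined. Let $\alpha_j$ be the remainder of $\alpha$ after its Taylor polynomial of degree $j-1$ at zero. For $|s|<\rho\le t_1$ and $|s|\le t_1/2$, equation \eqref{eq:vol} reads
\begin{equation}\label{eq:split}
V(s)-\sum_{i<j}v_is^i=\alpha_j(s)+\int_s^\rho N(t,s)\dd t-\sum_{i<j}s^i\int_0^\rho N_i\dd t+\sum_{i\ge j}s^i\int_\rho^{t_1}N_i\dd t .
\end{equation}
With $\rho=2|s|$, each term on the right is $O(|s|^{\gamma+1/2})$. If some $v_i$ is nonzero, then (A) holds. Otherwise we repeat the argument with $\gamma+\frac13$. So if (A) fails, then $V$ vanishes to infinite order, all $v_i$ are zero, and \eqref{eq:split} holds for every $j$.

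$(ii)$ \emph{Exponential flatness.} Assume that (A) fails. Fix a large $j$, and let $B=\sup_{0<t\le t_1}|V(t)|t^{-j}$, which is finite. For $0<s\le1/(2j)$, we use \eqref{eq:split} with $\rho=(1+1/j)s$, so that $\rho^j\le es^j$. With constants independent of $j$, the first term on the right is at most $C^{j+1}j!\,s^j$, and the second is at most $CBs^{j+1/2}$. The third is at most
\[
CB\sum_{i<j}\frac{(i+1)^{1/4}s^i\rho^{\,j-i+1/2}}{j-i+1/2}\le CB\,j^{1/4}(\log j)\,s^{j+1/2}.
\]
We split the fourth term at $t=1/j$. The range $\rho\le t\le1/j$ contributes at most
\[
CB\,j^{1/4}j^{-1/2}s^j+CBs^{j+1/2}\sum_{l\ge1}\frac{(j+l+1)^{1/4}}{l\,(1+1/j)^l}\le CB\,j^{-1/4}(\log j)\,s^j .
\]
Since $V$ is bounded, the range $t\ge1/j$ contributes at most $C\sum_{i\ge j}(i+1)^{1/4}(js)^i\le Cj^{1/4}(js)^j$. Finally, $|V(s)|s^{-j}\le C(2j)^j$ for $s\ge1/(2j)$. Altogether,
\[
B\le(Cj)^j+C\,j^{-1/4}(\log j)\,B .
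\]
For all large $j$ this gives $|V(s)|\le2(Cjs)^j$ on $(0,t_1]$. Choosing $j=\lfloor1/(eCs)\rfloor$ proves the bound in (B) for small $s$. It extends to $s<\sigma_*$ because $g$ is bounded on $(0,\sigma_*]$.
\end{proof}

\subsection{Rigidity of flat contacts}\label{sec:rigid}

\begin{proposition}\label{prop:rigid}
In case (B), we have $q(\sigma_*,\cdot)=q_c$ on $(0,\Lambda)$ and $m_c<1$. Moreover, there is an integer $n\ge1$ such that $r(\sigma_*)-r(\sigma_*-s)\ge cs^n$ for all small $s>0$.
\end{proposition}

\begin{proof}
$(i)$ \emph{Comparison with $q_c$.} As $\Psi$ is the running supremum of $Z$, we have $0\le\Psi'\le|1-\lambda_2g|/\nu_2$ almost everywhere. Hence
\[
M_*(s):=M(\sigma_*)-M(\sigma_*-s)=\mu s+O(e^{-c/s}).
\]
Let $\varrho$ be the image of $\mathrm dr$ on $[0,\sigma_*]$ under $\tau\mapsto\sigma_*-\tau$. Extend $q$ and $q_c$ by zero to $x<0$. The strong Markov property at the killing time gives, for $x\in\mathbb R\setminus\{0,\Lambda\}$,
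\begin{align*}
q(\sigma_*,x)={}&\int K\big(x-y+M_*(\sigma_*),\sigma_*\big)\,p_0(\mathrm dy)+\int K\big(x-\Lambda+M_*(s),s\big)\,\varrho(\mathrm ds)\\
&-\int_0^{\sigma_*}K\big(x+M_*(s),s\big)\,g(\sigma_*-s)\dd s .
\end{align*}
The identity $\int_0^\infty K(x+\mu s,s)\dd s=e^{-\mu(x+|x|)}/\mu$ gives
\[
q_c(x)=\frac1{\lambda_1}-\frac1{\lambda_2}\int_0^\infty K(x+\mu s,s)\dd s,\qquad x\in\mathbb R .
\]
For complex $x$ and $s\le\sigma_*$, we have $|K(x,s)|+|\partial_xK(x,s)|\le Cs^{-1}e^{(\operatorname{Im}x)^2/s}$. In the last two integrals for $q$, replace $M_*(s)$ by $\mu s$ and $g$ by $1/\lambda_2$. Both replacements are $O(e^{-c/s})$, so the error is holomorphic in a strip around the real axis. The integral against $p_0$ and the tail $\int_{\sigma_*}^\infty K(x+\mu s,s)\dd s$ are entire. Since $K(y+\mu s,s)=e^{-\mu y-\mu^2s/2}K(y,s)$, we obtain
\begin{equation}\label{eq:even}
e^{\mu y}\big(q(\sigma_*,\Lambda+y)-q_c(\Lambda+y)\big)=A(y)+E(y),\qquad E(y)=\int K(y,s)\,e^{-\mu^2s/2}\varrho(\mathrm ds).
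\end{equation}
Here $A$ is real analytic on $\mathbb R$, while $E$ is even and real analytic on $\mathbb R\setminus\{0\}$.

$(ii)$ \emph{Reflection at the reset value.} The left side of \eqref{eq:even} vanishes for $y<-\Lambda$, and therefore for all $y<0$. Thus $q(\sigma_*,\cdot)=q_c$ on $(0,\Lambda)$, and $E(y)=-A(-|y|)$. For $y>0$, the left side then equals $A(y)-A(-y)$. In particular, $q(\sigma_*,\Lambda^+)=q_c(\Lambda)>0$. Since the active mass is at most one, this forces $m_c<1$. Also, $q(\sigma_*,\cdot)$ is integrable and $q_c$ is not, so $A$ is not even.

$(iii)$ \emph{Lower bound on the reset.} Let $2n-1$ be the lowest odd degree that occurs in the Taylor series of $A$ at zero. Differentiating $E(\sqrt{2z})=-A(-\sqrt{2z})$ exactly $n$ times in $z$ yields
\[
\int e^{-z/s}\,s^{-n-1/2}e^{-\mu^2s/2}\varrho(\mathrm ds)\sim c_1z^{-1/2}\qquad(z\downarrow0),
\]
with $c_1\ne0$, hence $c_1>0$. By Karamata's theorem \cite[Section XIII.5]{Fe}, a positive measure on $[0,\infty)$ whose Laplace transform is asymptotic to $c_1z^{-1/2}$ at zero gives $[0,v]$ a mass asymptotic to $c_1v^{1/2}/\Gamma(3/2)$ as $v\to\infty$. In the variable $1/s$, this says that
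\[
\int_{s\ge u}s^{-n-1/2}e^{-\mu^2s/2}\varrho(\mathrm ds)\sim\frac{c_1}{\Gamma(3/2)}\,u^{-1/2}\qquad(u\downarrow0).
\]
Subtracting the values at $u/4$ and $u$ gives $\varrho([u/4,u))\ge cu^n$ for small $u$.
\end{proof}

\subsection{Uniqueness and convergence}\label{sec:pfuni}

\begin{proof}[Proof of Theorem~\ref{th:uni}]
$(i)$ \emph{Case (B) does not occur.} If $m_c\ge1$, this follows from Proposition~\ref{prop:rigid}. Assume instead \eqref{eq:crit}, and suppose that (B) holds at $\sigma_*$. Then $\Psi(\sigma_*)-\Psi(\sigma_*-s)\le u(s):=Ce^{-c/s}$. The second moment of $\Pe$ and the linear growth of $f_0$ give $\int_{t<-T}(1-\Pe(-t))f_0(\mathrm dt)\le C/T$ for $T\ge1$. By \eqref{eq:r} and Proposition~\ref{prop:rigid},
\[
cs^n\le r(\sigma_*)-r(\sigma_*-s)\le\big(G(\sigma_*)+CT\big)\,\omega_P(u(s))+C/T .
\]
Taking $T=\omega_P(u(s))^{-1/2}$ gives $\omega_P(u(s))\ge cs^{2n}$ for all small $s$. Thus $\omega_P(u)\ge c\log^{-2n}(1/u)$ for all small $u$, which contradicts \eqref{eq:crit}.

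$(ii)$ \emph{Uniqueness and convergence.} Suppose that two physical solutions differ, and let $[0,\sigma_*]$ be the largest interval on which they agree. If $\sigma_*=0$, then Lemmas~\ref{lem:start} and~\ref{lem:loc}, with $j=0$, give a contradiction. If $Z(\sigma_*)<\Psi(\sigma_*)$, then both solutions stay constant beyond $\sigma_*$, which is also a contradiction.

In the remaining case, (A) holds for both solutions with the same $(a,j)$, because this pair is determined by the values of $g$ before $\sigma_*$. If $a<0$, both solutions again stay constant. If $a>0$, each satisfies $\Psi=Z$ and $\Psi'(\sigma_*+s)\ge cs^j$ to the right of $\sigma_*$, and Lemma~\ref{lem:loc} applies. This proves uniqueness, and convergence follows from Proposition~\ref{prop:exist}.

$(iii)$ \emph{Finiteness.} By (A) and Lemma~\ref{lem:start}, the function $1-\lambda_2g$ has finitely many zeros in each bounded interval. The left endpoint of a full blowup is a local maximum of $Z$, hence such a zero. Since $\Psi$ tends to infinity, the claim also holds in the original time.
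\end{proof}

\section{Critical data via the sideways heat equation}\label{sec:data}

In this section, we assume $m_c<1$ and fix an odd $n\ge3$. In Section~\ref{sec:steer}, we build an input that produces a flat contact. In Section~\ref{sec:law}, we turn this input into a refractory law.

\subsection{Steering to a flat contact}\label{sec:steer}

Let $\phi(s)=e^{-1/s^2}$ for $s>0$, and $\phi(s)=0$ for $s\le0$. Given $\sigma_0\in(0,1/2)$ and $\eta\in[0,1)$, define
\[
t_0=\eta\,\phi(\sigma_0),\qquad\bP(\sigma)=t_0-\eta\,\phi(\sigma_0-\sigma).
\]

\begin{proposition}\label{prop:steer}
One can choose $\sigma_0$ and $\eta>0$, with $\bP\in\Iz$ and $2t_0<\epsilon$, together with a density $p_0\ge0$ and a function $k\in C^\infty([0,2\sigma_0])$ with $k(0)=0$, so that on $[0,2\sigma_0]$
\begin{equation}\label{eq:steer}
k'(\sigma)\asymp(\sigma-\sigma_0)^{n-1},\qquad\frac{\sigma-\lambda_2G[\bP,k](\sigma)}{\nu_2}=\bP(\sigma).
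\end{equation}
Moreover, the density associated with $(\bP,k)$ is smooth on $[0,2\sigma_0]\times[0,\Lambda]$, and
\[
p_0(0)=0,\qquad0<p_0'(0)<2/\lambda_2,\qquad|p_0|+k(2\sigma_0)<1 .
\]
\end{proposition}

\begin{proof}
We work on the time interval $[-\sigma_0,2\sigma_0]$. Set
\[
\overline M(\sigma)=\mu\sigma+\beta\bP(\sigma),\qquad\bar g=\frac{1-\nu_2\bP'}{\lambda_2},\qquad L_\eta=\partial_\sigma-\overline M'\partial_x-\tfrac12\partial_x^2 .
\]
We will choose a width $b$, then $\sigma_0$, and then $\eta$.

$(i)$ \emph{Prescribing the flux.} Define
\[
Q_\eta(\sigma,x)=\sum_{j\ge0}\frac{2^{j+1}}{(2j+1)!}\,\partial_\sigma^j\Big[\bar g(\sigma)\big(z-\overline M(\sigma)\big)^{2j+1}\Big]\bigg|_{z=x+\overline M(\sigma)} .
\]
Cauchy's estimate gives $|\phi^{(i)}|\le C^{i+1}i!^{3/2}$. The norm $\sum_i\varsigma^ii!^{-3/2}\sup|\partial_\sigma^i(\cdot)|$ is submultiplicative. For small $\varsigma>0$, it is bounded on $\bar g$ and $z-\overline M$, uniformly in $\eta$ and locally uniformly in $z$. So the $j$th term is at most $C^{j+1}j!^{3/2}/(2j+1)!$, and each of its derivatives obeys a bound of the same form. Termwise differentiation shows that the series solves the heat equation in $(\sigma,z)$, and that
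\[
L_\eta Q_\eta=0,\qquad Q_\eta(\sigma,0)=0,\qquad\tfrac12\partial_xQ_\eta(\sigma,0)=\bar g(\sigma).
\]
For $\eta=0$ the series sums to $q_c$, and $Q_\eta\to q_c$ in $C^\infty_{\rm loc}$ as $\eta\to0$.

$(ii)$ \emph{Inserting a source at $\Lambda$.} For a polynomial $\pi(u)=\sum_{i<n}\pi_iu^i$, let
\[
\xi_\pi(y)=2e^{-\mu y}\sum_{i<n}\frac{\pi_i\,y^{2i+1}}{(2i+1)!!}.
\]
The Gaussian moments give $\int_0^\infty\xi_\pi(y)h_y(u)\dd y=e^{-\mu^2u/2}\pi(u)$. Since $m_c<1$, we can fix $b>0$ such that
\begin{equation}\label{eq:b}
\int_0^{\Lambda+2b}q_c\dd x+b\,q_c(\Lambda)<1,\qquad|\xi_\pi|\le\tfrac12q_c(\Lambda)\ \text{ on }[0,2b]\ \text{ whenever }\max_i|\pi_i|\le2 .
\end{equation}
Let $0\le\chi\le1$ be smooth, equal to $1$ on $[0,\Lambda+b]$ and to $0$ on $[\Lambda+2b,\infty)$. Let $w$ be the bounded solution, for $x>\Lambda$, of
\[
L_\eta w=L_\eta(\chi Q_\eta),\qquad w(\sigma,\Lambda)=0,\qquad w(-\sigma_0,x)=\chi(x)\,\xi_\pi(x-\Lambda).
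\]
Then $q=\chi Q_\eta-w\mathbf 1_{\{x>\Lambda\}}$ has flux $\bar g$ at zero and satisfies
\[
L_\eta q=\rho_{\eta,\pi}\,\delta_\Lambda,\qquad\rho_{\eta,\pi}(\sigma)=\tfrac12\partial_xw(\sigma,\Lambda).
\]
The function $\rho_{\eta,\pi}$ is affine in $\pi$. By the maximum principle and local Schauder estimates for the difference of the solutions $w$, it converges to $\rho_{0,\pi}$ in $C^\infty([0,2\sigma_0])$ as $\eta\to0$.

$(iii)$ \emph{Tuning the source.} Write $u=\sigma+\sigma_0$ and $F_{\eta,\pi}(u)=e^{\mu^2u/2}\rho_{\eta,\pi}(\sigma)$. For $\eta=0$, the drift is constant and
\[
F_{0,\pi}(u)=\pi(u)+e^{\mu^2u/2}\int_b^\infty\Big[\big(\chi(\Lambda+y)-1\big)\xi_\pi(y)\,h_y(u)+L_0(\chi q_c)(\Lambda+y)\,H_y(u)\Big]\dd y .
\]
The second term does not depend on $\sigma_0$, and it tends to zero with all its derivatives as $u\downarrow0$.

Let $\mathcal T_\eta\pi$ be the Taylor polynomial of degree $n-1$ of $F_{\eta,\pi}$ at $u=2\sigma_0$. The affine map $\mathcal T_0$ tends to the identity as $\sigma_0\to0$. For fixed $\sigma_0$, we have $\mathcal T_\eta\to\mathcal T_0$ as $\eta\to0$. So for small $\sigma_0$, and then small $\eta$, the equation $\mathcal T_\eta\pi=(u-2\sigma_0)^{n-1}$ has a solution $\pi$ close to $u^{n-1}$. For this $\pi$, the derivative $F_{\eta,\pi}^{(n-1)}$ is close to $(n-1)!$ on $[\sigma_0,3\sigma_0]$. Taylor's formula gives $\rho_{\eta,\pi}(\sigma)\asymp(\sigma-\sigma_0)^{n-1}$ on $[0,2\sigma_0]$. This is nonnegative because $n$ is odd. We set $k(\sigma)=\int_0^\sigma\rho_{\eta,\pi}$ and $p_0=q(0,\cdot)$.

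$(iv)$ \emph{Admissibility.} For small $\eta$, we have $\partial_xQ_\eta>0$ on $[0,\Lambda+2b]$ and $Q_\eta(\sigma,\Lambda)\ge q_c(\Lambda)/2$. Thus $q\ge0$ for $x\le\Lambda$. For $x>\Lambda$, the function $q$ solves $L_\eta q=0$, with nonnegative boundary values and, by \eqref{eq:b}, nonnegative initial values. Hence $p_0\ge0$. Also $p_0'(0)=2\bar g(0)<2/\lambda_2$. The killed evolution is a contraction in $L^1$, so
\[
|p_0|+k(2\sigma_0)\le\int_0^{\Lambda+2b}Q_\eta(0,x)\dd x+b\,q_c(\Lambda)+C\sigma_0 ,
\]
where $C$ does not depend on $\sigma_0$ once $\eta$ is small. By \eqref{eq:b}, this is less than one for small $\sigma_0$ and $\eta$. Small $\eta$ also ensures $\bP\in\Iz$ and $2t_0<\epsilon$. Finally, $q$ is the bounded solution of \eqref{eq:q} for the input $(\bP,k)$, and integrating its flux $\bar g$ gives \eqref{eq:steer}.
\end{proof}

\subsection{The refractory law}\label{sec:law}

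Define a continuous increasing function $R$ on $[0,2t_0]$ by
\begin{equation}\label{eq:R}
R\big(t_0\pm\eta\,\phi(s)\big)=k(\sigma_0\pm s),\qquad0\le s\le\sigma_0 .
\end{equation}
Then $R(0)=0$, and $R\circ\bP=k$ on $[0,\sigma_0]$. The function $R$ is smooth away from $t_0$. For $u=\eta\phi(s)$ we have $s^{-2}=\log(\eta/u)$, and so, for $0<u\le t_0$,
\begin{equation}\label{eq:Rlog}
R'(t_0\pm u)=\frac{s^3k'(\sigma_0\pm s)}{2u}\asymp\frac1{u\log^{1+n/2}(1/u)},\qquad R(t_0+u)-R(t_0)\asymp\frac1{\log^{n/2}(1/u)} .
\end{equation}

Set $\Pe(2\epsilon+t)=|p_0|+R(t)$ for $0\le t\le2t_0$. These values lie in $(0,1)$, and the derivative is positive at both endpoints. So $\Pe$ extends to a distribution function carried by $[\epsilon,3\epsilon]$ and smooth away from $2\epsilon+t_0$. By \eqref{eq:Rlog}, it satisfies Theorem~\ref{th:ex}(i).

Let $f_0$ be the unit mass at $-2\epsilon$. Then $(p_0,f_0)$ is a nonexplosive initial condition, and \eqref{eq:r} reduces to
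\begin{equation}\label{eq:rR}
r(\sigma)=R(\Psi(\sigma))\qquad\text{as long as }\Psi(\sigma)\le2t_0 .
\end{equation}

\section{Blowup cascades as limit buffered solutions}\label{sec:casc}

In this section, we follow the buffered solutions for the data of Section~\ref{sec:data} through the flat contact. In Section~\ref{sec:red}, we reduce the dynamics to a scalar convolution. In Section~\ref{sec:cycle}, we analyze and iterate one cycle of the cascade. In Section~\ref{sec:lim}, we let $\delta\downarrow0$.

We fix a small $\sigma_1\le\min(\sigma_0,\nu_2t_0)$, which will be decreased finitely many times, and then take $\delta$ small. The constants $c$ and $C$ depend on neither $\sigma_1$ nor $\delta$.

\subsection{Reduction to a convolution}\label{sec:red}

The function $\phi'$ is increasing on $(0,\sigma_0)$. Define $s=s(\delta)\in(0,\sigma_0)$ by $\eta\phi'(s)=\delta_2$. Then
\begin{equation}\label{eq:s}
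s^{-2}\sim\log(1/\delta)\quad(\delta\downarrow0),\qquad\eta\,\phi(s)=\delta_2s^3/2 .
\end{equation}
On $[0,\sigma_0-s]$ we have $\bP'\ge\delta_2$. By \eqref{eq:steer} and \eqref{eq:rR}, the function $\bP$ solves \eqref{eq:fp} on this interval, so it coincides there with $\Psi_\delta$. We move the origin to $\sigma_0-s$. For $0\le\sigma\le\sigma_1$, with $Z$ the function in \eqref{eq:fp} for $\Psi_\delta$, set
\begin{align*}
\psi(\sigma)&=\Psi_\delta(\sigma_0-s+\sigma)-t_0,&z(\sigma)&=Z(\sigma_0-s+\sigma)-t_0,\\
\hat r(\sigma)&=R(t_0+\psi(\sigma))-R(t_0),&\hat k(\sigma)&=k(\sigma_0-s+\sigma)-k(\sigma_0).
\end{align*}
Since $\psi\le\sigma_1/\nu_2\le t_0$, formula \eqref{eq:rR} applies throughout. Also $\hat k(\sigma)\asymp(\sigma-s)^n$, and
\begin{equation}\label{eq:psi}
\psi(\sigma)=\sup_{0\le\tau\le\sigma}\big(z(\tau)+\delta_2(\sigma-\tau)\big).
\end{equation}

The \emph{reset deficit} $y=\hat k-\hat r$ satisfies $|y|\le1$ and
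\begin{equation}\label{eq:y}
y\le0\ \text{ on }[0,s],\qquad y\le-cs^n\ \text{ on }[s/2,s],\qquad y(\tau)\le C(\tau-s)^n\ \text{ for }\tau\ge s .
\end{equation}
Indeed, after time $\sigma_0-s$ we have $\Psi_\delta'\ge\delta_2\ge\bP'$, so $\Psi_\delta\ge\bP$. This gives the first bound, and also $\hat r\ge0$ on $[s,\sigma_1]$, which gives the third. On $[s/2,s]$ we have $\hat k\le0$ and $\psi\ge\delta_2(s-s^3)/2$. Hence $\hat r\ge cs^n$ there, by \eqref{eq:Rlog} and \eqref{eq:s}.

Write $h=h_\Lambda$ and
\[
Y(\sigma)=\frac{\lambda_2}{\nu_2}\int_0^\sigma h(\sigma-\tau)\,y(\tau)\dd\tau .
\]
On $(0,\sigma_1]$ we have $\log(1/h(\sigma))\asymp1/\sigma$ and $\Lambda^2/(4\sigma^2)\le(\log h)'(\sigma)\le\Lambda^2/(2\sigma^2)$. Therefore
\begin{equation}\label{eq:h}
h(\sigma-\tau)\le h(\sigma)\,e^{-c\tau/\sigma^2}\quad(0\le\tau\le\sigma),\qquad h(\sigma-\tau)\ge c\,h(\sigma)\quad(0\le\tau\le2\sigma^2).
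\end{equation}
With $\sigma_1$ and $\delta$ small, it follows that
\begin{equation}\label{eq:small}
|Y(\sigma)|\le h(\sigma),\qquad4h(\sigma/2)<h(\sigma)\,\sigma^{2n+3},\qquad\delta_2\le h(\sigma)\,\sigma^{2n+3}\ \text{ if }\sigma\ge s .
\end{equation}
The last bound holds because $\delta_2=e^{-(1+o(1))/s^2}$, while $h(s)\ge e^{-C/s}$.

\begin{lemma}\label{lem:conv}
On $[0,\sigma_1]$ we have $|z-Y|\le\frac12\psi_++\delta_2$, where $\psi_+=\max(\psi,0)$. Consequently,
\begin{equation}\label{eq:two}
\tfrac23\big(Y(\sigma)-\delta_2\big)\le\psi_+(\sigma)\le2\max_{[0,\sigma]}Y+4\delta_2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $\Psi^\flat$ be $\bP$ stopped at $\sigma_0-s$, and let $r=R\circ\Psi_\delta$. By \eqref{eq:steer},
\[
\frac{\nu_2}{\lambda_2}(Z-\bP)=\big(G[\bP,k]-G[\Psi^\flat,k]\big)+\big(G[\Psi^\flat,k]-G[\Psi^\flat,r]\big)+\big(G[\Psi^\flat,r]-G[\Psi_\delta,r]\big).
\]
Evaluate this at $\sigma_0-s+\sigma$. The middle term is $\int_0^\sigma H_\Lambda(\sigma-\tau)\dd y(\tau)=\nu_2Y(\sigma)/\lambda_2$. Lemma~\ref{lem:stab} applies to the other two terms with $I=0$. Its constant $A$ is independent of $\delta$, by the smoothness in Proposition~\ref{prop:steer}. The two values of $W$ are at most $\eta\phi(s)$ and $\psi_+(\sigma)+\eta\phi(s)$, and $|\bP-t_0|\le\eta\phi(s)$. Thus
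\[
|z-Y|(\sigma)\le\eta\phi(s)+C\sqrt{\sigma_1}\,\big(\psi_+(\sigma)+2\eta\phi(s)\big),
\]
and the first claim follows from \eqref{eq:s}. Inserting it in \eqref{eq:psi} gives $Y-\frac12\psi_+-\delta_2\le\psi\le\max_{[0,\sigma]}Y+\frac12\psi_++2\delta_2$. Since $Y(0)=0$, this implies \eqref{eq:two}.
\end{proof}

\subsection{The cycle of surplus and deficit}\label{sec:cycle}

Call a time $\sigma\in[s,\sigma_1]$ \emph{running} if $\psi(\sigma)\ge h(\sigma)\sigma^{2n+3}$, and \emph{frozen} if $z(\sigma)<\psi(\sigma)$. By \eqref{eq:psi}, we have $\psi'=\delta_2$ on any interval of frozen times.

\begin{lemma}\label{lem:rules}
There are constants $c_0,C_0>0$ with the following properties.
\begin{enumerate}
\item[(i)] If $\tau_0$ is running, then $Y(\sigma)\le-h(\sigma)\sigma^{2n+2}$ whenever $\sqrt{\tau_0}\le\sigma\le\min(c_0\tau_0^{1/4},\sigma_1)$.
\item[(ii)] If $\hat r\le A^{2n}$ on $[0,B]$, where $A\ge\sqrt s$ and $B\le\sigma_1^2$, then every $\sigma$ with $C_0A\le\sigma\le\sqrt B/\log(1/B)$ is running.
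\end{enumerate}
\end{lemma}

\begin{proof}
$(i)$ By \eqref{eq:Rlog}, we have $\hat r(\tau_0)\ge c\tau_0^{n/2}$. As $\hat r$ is nondecreasing, this bound also holds on $[\sigma^2,2\sigma^2]$. Together with \eqref{eq:y}, it gives $y(\tau)\le C\tau^n-c\tau_0^{n/2}\mathbf 1_{[\sigma^2,2\sigma^2]}(\tau)$. By \eqref{eq:h},
\[
Y(\sigma)\le h(\sigma)\,\sigma^2\big(C\sigma^{2n}-c\,\tau_0^{n/2}\big).
\]
Since $\tau_0^{n/2}\ge(\sigma/c_0)^{2n}$, it suffices to take $c_0$ small.

$(ii)$ Take $C_0\ge2$, so that $\sigma^2\ge4s$. Then $\hat k\ge c\sigma^{2n}$ on $[\sigma^2,2\sigma^2]$, and $\hat k\ge-Cs^n\ge-CA^{2n}$ everywhere. Also $\hat r(\tau)\le A^{2n}+\mathbf 1_{\{\tau>B\}}$. By \eqref{eq:h},
\[
Y(\sigma)\ge h(\sigma)\,\sigma^2\big(c\,\sigma^{2n}-CA^{2n}-Ce^{-cB/\sigma^2}\big).
\]
The number $v=B/\sigma^2$ is at least $\log^2(1/B)$, so $2\log(1/\sigma)=\log v+\log(1/B)\le2\sqrt v$. Hence $e^{-cv}\le\sigma^{2n+1}$ for small $\sigma_1$. For large $C_0$ we obtain $Y(\sigma)\ge c\,h(\sigma)\sigma^{2n+2}$. By \eqref{eq:two} and \eqref{eq:small}, the time $\sigma$ is running.
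\end{proof}

We iterate these two rules in the decreasing coordinate $\ell(\sigma)=\log_2\log(1/\sigma)$. Taking a square root of $\sigma$ lowers $\ell$ by one. Multiplying $\sigma$ by a constant, or by a fixed power of $\log(1/\sigma)$, changes $\ell$ by $O(\ell\,2^{-\ell})$.

\begin{proposition}\label{prop:cycle}
There is $x_*$ such that the following holds for all small $\delta$. Let $x\in\{\ell(s),\ell(s)-3,\ell(s)-6,\dots\}$ with $x\ge x_*$, and let $e_x=2^{-x/2}$. Then
\begin{align}
x-2+e_x\le\ell(\sigma)\le x-1-e_x\quad&\Longrightarrow\quad\sigma\text{ is running},\label{eq:run}\\
x-4+2e_x\le\ell(\sigma)\le x-2-2e_x\quad&\Longrightarrow\quad\sigma\text{ is frozen}.\label{eq:fro}
\end{align}
\end{proposition}

\begin{proof}
We take $x_*$ so large that all times below are less than $\sigma_1^2$, and that all errors $O(x2^{-x})$ are less than $e_x$.

$(i)$ \emph{Entering the cycle.} By \eqref{eq:y}, we have $Y\le0$ on $[0,s]$. For $\sigma>s$, the bounds \eqref{eq:y} and \eqref{eq:h} give
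\[
Y(\sigma)\le-cs^{n+1}h(\sigma-s)+C\int_0^{\sigma-s}h(\sigma-s-\tau)\,\tau^n\dd\tau\le h(\sigma-s)\big(C\sigma^{2n+2}-cs^{n+1}\big).
\]
So $Y\le0$ on $[0,B]$, with $B=c\sqrt s$. By \eqref{eq:two}, we have $\psi\le4\delta_2$ there, and hence $\hat r\le Cs^n$. Lemma~\ref{lem:rules}(ii), with $A=C\sqrt s$, shows that all times in $[C\sqrt s,\sqrt B/\log(1/B)]$ are running. This is \eqref{eq:run} for $x=\ell(s)$.

$(ii)$ \emph{From running to frozen.} Assume \eqref{eq:run} for some $x$. Let $[a,b]$ be the corresponding interval of running times, and now set $B=c_0b^{1/4}$. For $\sigma\in[\sqrt a,B]$, Lemma~\ref{lem:rules}(i) applies with $\tau_0=\min(\sigma^2,b)$ and gives $Y(\sigma)\le-h(\sigma)\sigma^{2n+2}$. By \eqref{eq:two} and \eqref{eq:small},
\begin{equation}\label{eq:low}
\psi\le2h(\sqrt a)+4\delta_2\le6h(\sqrt a)\qquad\text{on }[0,B].
\end{equation}
For $\sigma\in[2\sqrt a,B]$, Lemma~\ref{lem:conv} and \eqref{eq:small} then yield
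\[
z(\sigma)\le-h(\sigma)\,\sigma^{2n+2}+4h(\sigma/2)<0\le\psi(\sigma).
\]
These times are frozen, which proves \eqref{eq:fro}.

$(iii)$ \emph{From frozen to running.} By \eqref{eq:low} and \eqref{eq:Rlog}, we have $\hat r\le Ca^{n/4}$ on $[0,B]$. Lemma~\ref{lem:rules}(ii), with $A=Ca^{1/8}$, shows that all times in $[Ca^{1/8},\sqrt B/\log(1/B)]$ are running. In the coordinate $\ell$, this interval contains $[x-5+2e_x,\,x-4-2e_x]$. Since $2e_x\le e_{x-3}$, we obtain \eqref{eq:run} for $x-3$.
\end{proof}

\subsection{Persistence of the phase when $\delta\downarrow0$}\label{sec:lim}

\begin{proof}[Proof of Theorem~\ref{th:ex}]
Part (i) was proved in Section~\ref{sec:law}. Let $\theta$ and $\delta_i$ be as in (ii), and pass to a subsequence along which $\Psi_{\delta_i}\to\Psi$. By Proposition~\ref{prop:exist}, the limit is a physical solution. As $s\to0$, the functions $\psi$ converge uniformly to $\psi_\infty=\Psi(\sigma_0+\cdot)-t_0$. By \eqref{eq:s},
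\[
\ell(s(\delta_i))=3\log_8\log\log(1/\delta_i)-1+o(1)\longrightarrow3\theta-1\pmod3 .
\]
Passing to the limit in Proposition~\ref{prop:cycle}, we find numbers $\varepsilon_j\to0$ such that, for all large integers $j$,
\begin{align}
\psi_\infty(\sigma)\ge h(\sigma)\,\sigma^{2n+3}\quad&\text{when}\quad\ell(\sigma)-3(\theta+j)\in[\varepsilon_j,\,1-\varepsilon_j],\label{eq:L1}\\
\psi_\infty\text{ is constant}\quad&\text{where}\quad\ell(\sigma)-3(\theta+j)\in[1+\varepsilon_j,\,3-\varepsilon_j].\label{eq:L2}
\end{align}
By \eqref{eq:two} and \eqref{eq:small}, we also have $\psi_\infty\le2h$. So the second bound in \eqref{eq:small} gives
\begin{equation}\label{eq:L3}
\psi_\infty(\sigma/2)<\psi_\infty(\sigma)\qquad\text{for every $\sigma$ as in \eqref{eq:L1}.}
\end{equation}

Let $[\sigma_0+S_j,\sigma_0+U_j]$ be the full blowup of $\Psi$ that contains the translate of the interval \eqref{eq:L2}. By \eqref{eq:L1}, the function $\psi_\infty$ is positive on $(0,\sigma_1]$, so $S_j>0$. By \eqref{eq:L2} and \eqref{eq:L3},
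\[
|\ell(U_j)-3(\theta+j)-1|\le\varepsilon_j,\qquad\ell(S_j)\ge3(\theta+j)+3-\varepsilon_j .
\]
These blowups are therefore distinct, and their times decrease to $t_0$. Moreover $S_j=o(U_j)$, so their sizes satisfy $\log(1/J_j)\sim\log(1/U_j)\sim2\cdot8^{\theta+j}$. This proves (ii).

For (iii), let $\theta\ne\theta'$. In $\mathbb R/3\mathbb Z$, the open arc $3\theta+(0,1)$ meets the open arc $3\theta'+(1,3)$. Take a small $\sigma$ such that $\ell(\sigma)$ is congruent to a fixed common point. By \eqref{eq:L3}, a limit with phase $\theta$ is not constant on $[\sigma_0+\sigma/2,\sigma_0+\sigma]$. By \eqref{eq:L2}, a limit with phase $\theta'$ is constant there.

Finally, every $\theta\in[0,1)$ is attained by some sequence $\delta_i$, and limit points exist by Proposition~\ref{prop:exist}.
\end{proof}

\section{Complementary results}\label{sec:comp}

In this section, we record what the examples imply for the settings of \cite{PT} and \cite{TW}.

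\subsection{Lack of uniformity over smooth laws}

Even among smooth refractory densities, a logarithmic modulus does not control the speed of buffered convergence. Below, $\Psi_\delta[P]$ and $\Psi[P]$ denote the buffered and physical solutions for the law $P$.

\begin{corollary}
Assume $m_c<1$, and let $m>0$. There are smooth refractory laws $P_l$, $l\ge1$, a common nonexplosive initial condition, and constants $C,S>0$, such that $\omega_{P_l}(u)\le C\log^{-m}(1/u)$ for all $l$ and all $u\le1/2$, while
\[
\limsup_{\delta\downarrow0}\ \sup_l\ \sup_{[0,S]}\big|\Psi_\delta[P_l]-\Psi[P_l]\big|>0 .
\]
\end{corollary}

\begin{proof}
Take the data of Theorem~\ref{th:ex} with $n\ge2m$, and let $S=2\sigma_0$. Write $p_\epsilon$ as the sum of two nonnegative functions, one smooth and one compactly supported in $(2\epsilon,3\epsilon)$. Mollifying the second gives smooth laws $P_l$ with the stated modulus, with $P_l(2\epsilon)=\Pe(2\epsilon)$, and with $P_l\to\Pe$ uniformly.

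For fixed $\delta>0$, compactness, Lemma~\ref{lem:cont}, and uniqueness give $\Psi_\delta[P_l]\to\Psi_\delta[\Pe]$. If the limit superior above were zero, the family $\Psi_\delta[\Pe]$ would be uniformly Cauchy on $[0,S]$ as $\delta\downarrow0$. This contradicts Section~\ref{sec:lim}.
\end{proof}

\subsection{Fixed refractory periods}

\begin{remark}
The model of \cite{TW} has $\nu_1=\nu_2$, $\lambda_1=\lambda_2$, a refractory period equal to $\epsilon$, and an arbitrary past firing measure $f_0$ on $[-\epsilon,0)$. Assume $m_c<1$, and choose a normalized $f_0$ with $f_0([-\epsilon,t-\epsilon])=R(t)$ for $0\le t\le2t_0$. Its density can be taken smooth except at one point. The cumulative reset is then given by \eqref{eq:rR}.

The solutions of Theorem~\ref{th:ex} therefore solve the fixed-point problem of \cite[Theorem 1.2]{TW} on $[0,\sigma_0+\sigma_1]$, and they separate at the first blowup time $S_1=\sigma_0$. Unique continuation past $S_1$ is proved in \cite[Theorem 1.3]{TW} under the condition $\Psi''(S_1^-)<0$. The example shows that some such condition is necessary when the past firing measure is arbitrary.
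\end{remark}

\section{Proofs}\label{sec:proofs}

\subsection{First-passage estimate proofs}\label{sec:pflin}

Comparison with the unkilled process gives $\kappa\le Cu^{-1/2}e^{-c(x-y)^2/u}$ and $H\le Ce^{-cx^2/u}$. The functions $\kappa$ and $H$ solve the forward and backward equations with a bounded drift. We use the following consequence of the local $W^{2,1}_p$ estimates \cite[Chapter IV]{LSU}. Let a solution be bounded by $B$ on the part of a parabolic cylinder of radius $\rho\le1$ that lies in the half-line, and let it vanish where the cylinder meets the boundary. Then its spatial derivative is continuous and bounded by $CB/\rho$ on the cylinder of half the radius.

Applying this with $\rho\asymp\sqrt u$ to $\kappa$, to $H$ away from the boundary, and to $1-H$ near the boundary gives the first two bounds in \eqref{eq:gauss}. The third follows from $\partial_\tau H=M'\partial_xH-\frac12\partial_x^2H$ and the interior derivative estimates for the heat equation, in the frame that moves with $M$.

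\begin{proof}[Proof of Lemma~\ref{lem:start}]
Let $\bar\mu=\max(\mu,\nu_1/\nu_2)$. There are $a<2/\lambda_2$ and $x_0>0$ such that $p_0(x)\le\bar q(x):=a(1-e^{-2\bar\mu x})/(2\bar\mu)$ on $(0,x_0)$. Since $M'\bar q'+\frac12\bar q''\le0$, the function $\bar q$ is a supersolution. So the part of $p_0$ carried by $(0,x_0)$ produces a flux of at most $a/2$. By \eqref{eq:gauss}, the flux produced by the rest of $p_0$ and by the resets tends to zero as $\sigma\downarrow0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stab}]
Let $H^a$ and $H^b$ be the killing probabilities for $\Psi_a$ and $\Psi_b$, extended by one to $x\le0$. Start both processes from $(\tau,x)$ with the same Wiener path. Up to time $\sigma=\tau+u$, the unkilled paths differ by at most
\[
w=|\beta|\min\Big(2\sup_{[\tau,\sigma]}|\Psi_a-\Psi_b|,\ u/\nu_2\Big).
\]
Hence $H^a(\sigma,\tau,x+w)\le H^b(\sigma,\tau,x)\le H^a(\sigma,\tau,x-w)$. Since $w\le Cu$, the bounds \eqref{eq:gauss} give
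\begin{equation}\label{eq:HH}
|H^a-H^b|(\sigma,\tau,x)\le Cu^{-1/2}e^{-cx^2/u}\sup_{[\tau,\sigma]}|\Psi_a-\Psi_b| .
\end{equation}
By the Markov property at $\sigma_*$ and an integration by parts, the difference of the cumulative fluxes at $\sigma=\sigma_*+s$ is
\[
\int(H^a-H^b)(\sigma,\sigma_*,x)\,q(\sigma_*,\mathrm dx)+\int_{\sigma_*}^\sigma(H^a-H^b)(\sigma,\tau,\Lambda)\dd r_a-\int_{\sigma_*}^\sigma\partial_\tau H^b(\sigma,\tau,\Lambda)\,(r_a-r_b)\dd\tau .
\]
By \eqref{eq:HH}, the first term is at most $CW(s)\,s^{-1/2}\big(\int_0^\infty xe^{-cx^2/s}\dd x+e^{-c/s}\big)\le C\sqrt s\,W(s)$. The second is also at most $C\sqrt s\,W(s)$. By \eqref{eq:gauss}, the third is at most $Ce^{-c/s}I(s)$.
\end{proof}

\subsection{Existence and extraction proofs}\label{sec:pfex}

\begin{lemma}\label{lem:cont}
If $\Psi_l\to\Psi$ in $\Iz$, then the cumulative fluxes defined by \eqref{eq:q}--\eqref{eq:r} converge locally uniformly. If $f_0$ is finite, this remains true when the refractory laws also vary and converge uniformly.
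\end{lemma}

\begin{proof}
Suppose that $G_l\to G$ uniformly on $[0,S]$, which is true for $S=0$. For $\sigma\le S+\nu_2\epsilon$, the last integral in \eqref{eq:r} may be taken over $[0,S]$. Its integrand converges uniformly to a continuous function, and $\mathrm dG_l\to\mathrm dG$ weakly. The first integral in \eqref{eq:r} converges by dominated convergence. Hence $r_l\to r$ pointwise on $[0,S+\nu_2\epsilon]$. By \eqref{eq:duh} and \eqref{eq:HH}, the same is true of $G_l\to G$. This convergence is uniform, because the $G_l$ are monotone and $G$ is continuous. Induction on $S$ concludes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:exist}]
The set $\Iz$ is convex and compact for locally uniform convergence. The right side of \eqref{eq:fp} belongs to $\Iz$, because $Z(0)=0$, $Z'\le1/\nu_2$, and $0\le\delta_2\le1/\nu_2$. By Lemma~\ref{lem:cont}, it is continuous in $(\Psi,\delta)$. The Schauder--Tychonoff theorem gives a solution, and the statements about limit points follow by compactness and continuity. For $\delta>0$, every solution has $\Psi'\ge\delta_2$, so Lemma~\ref{lem:loc} with $j=0$ gives uniqueness.

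Suppose that a physical solution is bounded, with limit $t_\infty$. Only the times $\tau$ with $\Psi(\tau)\le t_\infty-\epsilon$ contribute to the last integral in \eqref{eq:r}, so $r$ is bounded. Then $G\le1+r$ is bounded, and $\Psi\ge Z\to\infty$, a contradiction.
\end{proof}

\subsection{Derivation of the Volterra equation}\label{sec:pfvol}

\begin{proof}[Proof of Lemma~\ref{lem:vol}]
Let $\tau_1=\sigma_*-t_1$. Apply It\^o's formula to the function $(\tau,x)\mapsto H_x(\sigma-\tau)$ along the killed process with drift $-\mu-\beta\Psi'$. This gives
\begin{align*}
G(\sigma)-G(\tau_1)={}&\int H_x(\sigma-\tau_1)\,q(\tau_1,x)\dd x+\int_{\tau_1}^\sigma H_\Lambda(\sigma-\tau)\dd r(\tau)\\
&-\beta\int_{\tau_1}^\sigma\Psi'(\tau)\int\partial_xH_x(\sigma-\tau)\,q(\tau,x)\dd x\dd\tau .
\end{align*}
Let $\zeta$ be smooth, equal to $1$ on $[0,\Lambda/4]$ and to $0$ on $[\Lambda/2,\infty)$. In the last term, write $q=\zeta q+(1-\zeta)q$ and integrate the first part by parts in $x$. Differentiating in $\sigma$, we find
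\begin{align*}
g(\sigma)={}&\int h_x(\sigma-\tau_1)\,q(\tau_1,x)\dd x+\int_{\tau_1}^\sigma h_\Lambda(\sigma-\tau)\dd r(\tau)\\
&-\beta\int_{\tau_1}^\sigma\Psi'\int\partial_xh_x(\sigma-\tau)\,(1-\zeta)q\dd x\dd\tau+\beta\int_{\tau_1}^\sigma\Psi'\int h_x(\sigma-\tau)\,\partial_x(\zeta q)\dd x\dd\tau .
\end{align*}

The first term is analytic for $\sigma>\tau_1$. For $x\ge\Lambda/4$ and $0<u\le2$, the functions $h_x$ and $\partial_xh_x$ are bounded by $Ce^{-c/u}$ on the complex disc of center $u$ and radius $u/2$. By Cauchy's estimate, their extensions by zero to $u\le0$ have $j$th derivatives bounded by $\sup_uj!\,(2/u)^jCe^{-c/u}\le C^{j+1}j!^2$. The second and third terms are superpositions of translates of these functions against finite measures. So the first three terms produce a function $\alpha$ with the stated bounds.

Put $\sigma=\sigma_*-s$ and $\tau=\sigma_*-t$ in the fourth term. Since $h_x(u)=-e^{\mu x-\mu^2u/2}\partial_xK(x,u)$, we obtain \eqref{eq:vol} with
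\[
N(t,s)=\int_0^\infty\partial_xK(x,t-s)\,b(t,x)\dd x,\qquad b(t,x)=\lambda_2\beta\,e^{\mu x-\mu^2t/2}\,\Psi'(\tau)\,\partial_x(\zeta q)(\tau,x).
\]
The function $\partial_x(\zeta q)$ is bounded and supported in $x\le\Lambda/2$. Choosing a version of $\Psi'$ with $0\le\Psi'\le|1-\lambda_2g|/\nu_2$, we get $|b(t,x)|\le C|V(t)|$.

The Hermite polynomial of degree $l$ has norm $\sqrt{l!}$ in $L^2$ of the standard Gaussian law. By the Cauchy--Schwarz inequality, $\int_{\mathbb R}|\partial_x^lK(x,u)|\dd x\le\sqrt{l!}\,u^{-l/2}$. Since $\partial_uK=\frac12\partial_x^2K$ and $\binom{2i}i\le4^i/\sqrt{2i+1}$,
\[
\frac1{i!}\int_0^\infty|\partial_u^i\partial_xK(x,u)|\dd x\le\frac{\sqrt{(2i+1)!}}{2^i\,i!}\,u^{-i-1/2}\le(2i+1)^{1/4}\,u^{-i-1/2}.
\]
The case $i=0$ is the bound on $N(t,s)$. The function $s\mapsto N(t,s)$ is holomorphic for $\operatorname{Re}s<t$, so its Taylor series converges for $|s|<t$. The last display with $u=t$ gives the bound on its coefficients $N_i(t)$.
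\end{proof}

\begin{thebibliography}{99}

\bibitem{CCP} M. J. C\'aceres, J. A. Carrillo and B. Perthame. Analysis of nonlinear noisy integrate \& fire neuron models: blow-up and steady states. \emph{J. Math. Neurosci.} \textbf{1} (2011), Article 7.

\bibitem{DIRT} F. Delarue, J. Inglis, S. Rubenthaler and E. Tanr\'e. Particle systems with a singular mean-field self-excitation. Application to neuronal networks. \emph{Stochastic Process. Appl.} \textbf{125} (2015), 2451--2492.

\bibitem{DNS} F. Delarue, S. Nadtochiy and M. Shkolnikov. Global solutions to the supercooled Stefan problem with blow-ups: regularity and uniqueness. \emph{Probab. Math. Phys.} \textbf{3} (2022), 171--213.

\bibitem{DZ} X. Dou and Z. Zhou. Dilating blow-up time: a generalized solution of the NNLIF neuron model and its global well-posedness. Preprint (2022).

\bibitem{DM} T. D. Drivas and A. A. Mailybaev. ``Life after death'' in ordinary differential equations with a non-Lipschitz singularity. \emph{Nonlinearity} \textbf{34} (2021). arXiv:1806.09001.

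\bibitem{EF} L. Escauriaza and F. J. Fern\'andez. Unique continuation for parabolic operators. \emph{Ark. Mat.} \textbf{41} (2003), 35--60.

\bibitem{Fe} W. Feller. \emph{An Introduction to Probability Theory and Its Applications}, Vol. II, 2nd ed. Wiley, 1971.

\bibitem{Hill} C. D. Hill. Parabolic equations in one space variable and the non-characteristic Cauchy problem. \emph{Comm. Pure Appl. Math.} \textbf{20} (1967), 619--633.

\bibitem{JK} D. Jerison and C. E. Kenig. Unique continuation and absence of positive eigenvalues for Schr\"odinger operators. \emph{Ann. of Math.} \textbf{121} (1985), 463--494.

\bibitem{LSU} O. A. Ladyzhenskaya, V. A. Solonnikov and N. N. Ural'tseva. \emph{Linear and Quasi-linear Equations of Parabolic Type}. American Mathematical Society, 1968.

\bibitem{LMR} B. Laroche, P. Martin and P. Rouchon. Motion planning for the heat equation. \emph{Internat. J. Robust Nonlinear Control} \textbf{10} (2000), 629--643.

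\bibitem{Mu} S. Munoz. Free boundary regularity and well-posedness of physical solutions to the supercooled Stefan problem. arXiv:2506.18741.

\bibitem{PT} N. Papadopoulos and T. Taillefumier. Physical blowups via buffered time change in a mean-field neural network. arXiv:2508.15961.

\bibitem{ST} L. Sadun and T. Taillefumier. Global solutions with infinitely many blowups in a mean-field neural network. arXiv:2205.08035.

\bibitem{TW} T. Taillefumier and P. Whitman. Characterization of blowups via time change in a mean-field neural network. arXiv:2205.07155.

\end{thebibliography}

\end{document}
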